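# Discrepancy Determines the Communication Cost of Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling the samples of $m$ machines reduces the excess risk of a learner by a factor $\sqrt m$, but moving the samples is expensive. We determine how much communication this gain requires for an arbitrary finite class of binary classifiers, when each machine holds $n$ i.i.d. examples. The answer is governed by combinatorial discrepancy. With many machines, the cost per machine is the square of the hereditary discrepancy of the class on $n$ points. With fewer machines, the same formula holds with $n$ replaced by an explicit smaller number. The upper bound is a serial protocol that attains the centralized minimax rate, and the lower bound covers all interactive protocols and improper learners. The bounds agree up to factors polylogarithmic in the sizes of the sample, the class and the domain, which enter both the bit count and the value of $m$. For halfspaces in fixed dimension $d$, the total cost is $\widetilde\Theta(\min\{m^d,\,mn^{1-1/d}\})$ bits. It is $\widetilde\Theta(m)$ for axis-parallel boxes, while parities require nearly as much communication as sending the whole sample.

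## 1 Introduction

Training data are often collected by many machines that share a slow channel. One machine with $n$ examples can learn a class of bounded VC dimension to excess risk of order $1/\sqrt n$. The pooled sample of $m$ machines, of size $N=mn$, supports excess risk of order $1/\sqrt N$. Acharya, De Sa, Foster and Sridharan [1] ask when a hypothesis class can be learned at this centralized rate with little communication. They give positive results for norm-bounded convex problems. They also show that the worst finite classes require communication nearly linear in their cardinality.

Most familiar classifiers are covered by neither result. Their loss is not convex, and they have far more structure than a worst-case finite class. We identify the structure that matters.

**Related Work.** Communication lower bounds for i.i.d. data are known for specific models, including mean estimation and the hide-and-seek problem [2, 3, 4]. With one example per machine, short messages are equivalent to statistical queries, up to an overhead exponential in the message length [5]. VC-type dimensions also appear in one-way communication complexity [6] and in the communication complexity of universal features [7].

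General classes have mostly been studied for arbitrarily partitioned data [8, 9, 10]. In that setting, Huang and Yi [11] use discrepancy to bound the cost of computing an $\varepsilon$-approximation; see also [12] for coresets. This approach applies to i.i.d. data too. For halfspaces in $\mathbb R^d$ and accuracy $N^{-1/2}$, it sends about $n^{d/(d+1)}$ examples per machine. Discrepancy is closely related to matrix factorization [13], and both have been used to characterize the error of private query release [14, 15].

**The Gap.** To our knowledge, no class parameter was known to determine the cost of the centralized rate for general $m$ and $n$. Even for halfplanes, the polynomial dependence on $m$ and $n$ was unknown. Lower bounds for arbitrary partitions do not transfer, because with i.i.d. data each machine already knows a great deal about the other samples. Coresets do not exploit that knowledge.

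**Our Contributions.** We give a characterization that applies to every finite class.

- We present **P**ilot **A**pproximation with **R**esidual **S**ketching (PARS). This protocol approximates the pooled empirical risk of every hypothesis to within $N^{-1/2}$, at a cost controlled by discrepancy (Theorem 1).
- We prove a matching lower bound for each individual class, under unrestricted interaction and with improper outputs allowed (Theorem 2). Apart from logarithms, the only gap is the length of one example. When examples are long, the dual VC dimension limits this gap to a square in the cost per machine.
- We obtain the exact exponents for halfspaces. The cost per machine is $\widetilde\Theta(\min\{m^{d-1},n^{1-1/d}\})$, which is polynomially below the coreset bound and stops growing polynomially in $n$ once $n\ge m^d$.

## 2 Learning from Split Samples

Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have $K\ge2$ members. Each of $m$ machines holds $n$ independent examples from an unknown distribution $P$ on $\mathcal X\times\{\pm1\}$. The risk of $f$ is $R(f)=P(f(x)\ne y)$, and $\widehat R(f)$ is its empirical risk on all $N=mn$ examples. We write

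$$
\Lambda=\ln(2KN),\qquad \ell=\lceil\log_2|\mathcal X|\rceil+1 .
$$

Thus one example takes $\ell$ bits. The VC dimension is denoted by $\mathrm{vc}$. The dual VC dimension $\mathrm{vc}^*$ is the largest number of hypotheses on which the points of $\mathcal X$ realize every sign pattern. Constants are absolute unless stated otherwise.

**Communication.** The machines write bits on a common blackboard and may use public and private coins. The board and the public coins determine who speaks next, when the protocol stops, and the output $f:\mathcal X\to\{\pm1\}$. Let $B(\varepsilon)$ be the least worst-case number of bits in a protocol that, for every $P$, achieves

$$
R(f)-\min_{h\in\mathcal H}R(h)\le\varepsilon
$$

with probability at least $2/3$. The centralized minimax rate is $\Theta(\sqrt{\mathrm{vc}/N})$ for $N\ge\mathrm{vc}$. We therefore study

$$
B^*=B\big(C_*\sqrt{\mathrm{vc}/N}\big),
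$$

where $C_*$ is a fixed, sufficiently large constant.

**Discrepancy.** View $\mathcal H$ as a sign matrix with entries $h(x)$. Its hereditary discrepancy on $k$ points and its determinant bound are

$$
\mathrm{disc}_k=\max_{A\subseteq\mathcal X,\ |A|\le k}\ \min_{\chi\in\{\pm1\}^A}\ \max_{h\in\mathcal H}\Big|\sum_{x\in A}\chi(x)h(x)\Big|,
$$

$$
\Delta_k=\max\big\{|\det M|^{1/j}:\ M\text{ is a }j\times j\text{ submatrix},\ j\le k\big\}.
$$

Theorems of Lovász, Spencer and Vesztergombi [16] and of Matoušek [17] give

$$
\tfrac12\Delta_k\le\mathrm{disc}_k\le C\Delta_k\ln^{3/2}(2Kk).\tag{1}
$$

We work with $\Delta_k$, which is nondecreasing and satisfies $\Delta_1=1$. For $u\ge1$, define

$$
\Gamma(n,u)=\max\big\{\Delta_k^2:\ 1\le k\le n,\ \ k\le u\Delta_k^2\big\}.\tag{2}
$$

We will show that the cost per machine is essentially $\Gamma(n,m)$. The second constraint in (2) removes the scales that one machine can handle alone. It is vacuous when $u\ge n$, and then $\Gamma(n,u)=\Delta_n^2$.

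## 3 Proposed Protocol

PARS writes each hypothesis as a linear function of common features plus a residual of small variance. The machines sketch the linear part, and machine 1 estimates the residual part from the examples it sees. Algorithm 1 lists the steps. We number the examples $1,\dots,N$ in machine order, so machine 1 holds the first $n$.

> **Algorithm 1: PARS.** The parameters $k,q,s,b$ are set below. Machines speak in the order $m,\dots,1$.
>
> 1. If $q+\max\{s,n\}>N$, post all examples not held by machine 1. Machine 1 posts an empirical risk minimizer, and the protocol stops.
> 2. Otherwise, post the last $q$ examples, called the *pilot*. Compute the maps $c,\phi$ of Lemma 1 from them.
> 3. Each machine $i\ge2$ with non-pilot examples posts the $b$ numbers in (5), together with any of its examples whose index is at most $s$.
> 4. Machine 1 computes $\widetilde R$ by (7) and posts a minimizer $\widehat h\in\mathcal H$.

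**Feature Construction.** The features must be accurate on unseen points, although they are built from a small pilot. The following lemma is the main step of the upper bound.

**Lemma 1.** *Fix $k\le n$, and set $S=\sum_{j=1}^k1/j$, $V=e\Delta_k^2S$ and $T=\lceil\log_4(200K)\rceil$. There is a procedure that reads $q=O(k\Lambda^3)$ independent points from an unknown distribution $\mu$ on $\mathcal X$ and returns maps $c:\mathcal H\to\mathbb R^{Tk}$ and $\phi:\mathcal X\to\mathbb R^{Tk}$ with the following properties. Put $r_h(x)=h(x)-\langle c(h),\phi(x)\rangle$. For all $h$ and $x$,*

$$
\|c(h)\|^2\le8S,\qquad\|\phi(x)\|^2\le TV,\qquad|r_h(x)|\le4\sqrt{SV}.
$$

*With probability at least $0.99$, we also have $\mathbb E_\mu r_h^2\le16V/k$ for every $h\in\mathcal H$.*

The proof is in Appendix A.1. Determinant bounds are known to give factorizations of a fully observed matrix [13], and factorizations have also been constructed online [18]. Lemma 1 controls the error on unseen points using only minors of order at most $k$. Its proof uses greedy pivoting, as in reduced basis methods [19], with a leave-one-out argument.

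**Parameters.** Let $u=C_0\Lambda^4m$ for a large constant $C_0$, and write $\Gamma=\Gamma(n,u)$. Let $k_0$ be the largest index allowed in (2), so that $\Gamma=\Delta_{k_0}^2$. Set

$$
k=\min\{k_0+1,n\},\qquad s=\lceil un\Delta_k^2/k\rceil,
$$

and take $q$ from Lemma 1. These choices satisfy

$$
\Gamma\le\Delta_k^2\le2\Gamma,\qquad k\le2u\Gamma,\qquad (s-n)_+\le u\Gamma.\tag{3}
$$

Indeed, if $k_0=n$, then $k=n$ and $s=\lceil u\Gamma\rceil$. If $k_0<n$, maximality gives $\Delta_k^2<k/u\le2k_0/u\le2\Gamma$, and the first of these inequalities gives $s\le n$.

**Dithered Sketches.** Let $n_i$ be the number of non-pilot examples on machine $i$, and let $v_i$ be the sum of $y\phi(x)$ over them. We use the standard dithered quantizer (see, e.g., [20]),

$$
Q(z)=\eta\lfloor z/\eta+U\rfloor,\qquad\eta=\sqrt{nTV},\tag{4}
$$

with a fresh uniform $U\in[0,1)$ for each use. It has mean $z$ and variance at most $\eta^2/4$. For independent public vectors $g_{ia}$, uniform on $\{\pm1\}^{Tk}$, machine $i$ posts

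$$
Q(\langle g_{ia},v_i\rangle),\qquad a=1,\dots,b.\tag{5}
$$

If $n_i=0$, these numbers are zero and need not be sent. The $b$ indices form $\lceil C\Lambda\rceil$ groups, each of size $\lceil CSTV\rceil$.

**Aggregation.** Machine 1 uses its own vector as side information, as in Wyner–Ziv mean estimation [21]. It computes

$$
Z_a(h)=\sum_{i=2}^m\langle c(h),g_{ia}\rangle\Big(Q(\langle g_{ia},v_i\rangle)-\frac{n_i}{n}\langle g_{ia},v_1\rangle\Big).\tag{6}
$$

Let $Z(h)$ be the median of the group averages of these numbers. With $N'=N-q$, define $\widetilde R$ by

$$
N\big(1-2\widetilde R(h)\big)=\sum_{j>N'}y_jh(x_j)+\frac{N'}n\langle c(h),v_1\rangle+Z(h)+\frac{N'}s\sum_{j\le s}y_jr_h(x_j).\tag{7}
$$

## 4 Accuracy and Bit Analysis

**Theorem 1.** *For every $\mathcal H$, $m$ and $n$, PARS posts*

$$
O\big(\ell\,\Lambda^7\,m\,\Gamma(n,C_0\Lambda^4m)\big)
$$

*bits. For every $P$, with probability at least $0.96$, machine 1 obtains estimates satisfying*

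$$
\max_{h\in\mathcal H}|\widetilde R(h)-\widehat R(h)|\le\frac1{2\sqrt N}.
$$

*In particular, this number of bits is an upper bound on $B^*$.*

The proof is in Appendix A.2.

**Remark.** All logarithmic losses are in the communication. The statistical rate is optimal up to a constant, because the output has pooled empirical risk within $N^{-1/2}$ of the minimum.

**Remark.** Each machine speaks once, so PARS is a serial protocol of the kind used in [1, 3], with public coins. Its local computations enumerate $\mathcal H$. We make no claim of computational efficiency.

## 5 Lower Bound Analysis

A large minor supplies many orthogonal directions along which the risks of the hypotheses can be separated. We plant a weak label bias in one such direction. A learner must detect the bias without knowing where it is.

**Theorem 2.** *There are constants $c_1,c_2>0$ such that the following holds for every $\mathcal H$, $m$, $n$ and $\varepsilon>0$. If*

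$$
u:=\frac{c_1}{n\varepsilon^2\ln^2(2N)}\ge1,
$$

*then*

$$
B(\varepsilon)\ge c_2\,u\max\{\Gamma(n,u),\mathrm{vc}^*\}.
$$

The proof is in Appendix A.3. At the centralized rate, $u$ is of order $m/(\mathrm{vc}\,\ln^2(2N))$. Since $\mathrm{vc}\le\log_2K$, the two theorems give the characterization.

**Corollary 1.** *Let $m_-=m/(C\Lambda^3)$ and $m_+=C\Lambda^4m$, for a sufficiently large constant $C$. If $m_-\ge1$, then*

$$
c_2\,m_-\max\{\Gamma(n,m_-),\mathrm{vc}^*\}\ \le\ B^*\ \le\ C\ell\Lambda^3\,m_+\Gamma(n,m_+).
$$

*If moreover $m_-\ge n$, then $B^*$ equals $m\cdot\mathrm{disc}_n^2$ up to a factor $\ell\Lambda^{O(1)}$.*

**Remark.** The factor $\ell$ matters when examples are very long. After merging points that no hypothesis separates, Sauer's lemma gives $|\mathcal X|\le(K+1)^{\mathrm{vc}^*}$, so $\ell=O((\mathrm{vc}^*+1)\Lambda)$. Hence $B^*/m$ always lies between $\max\{\Gamma,\mathrm{vc}^*\}$ and its square, up to powers of $\Lambda$ and the displayed rescaling of $m$. We do not close this gap for classes of large dual VC dimension.

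## 6 Examples

For the first two examples, fix $d\ge2$ and let $\mathcal X=\{1,\dots,M\}^d$ with $N^{1/d}\le M\le N^{O(1)}$. Then $\ell$ and $\Lambda$ are $O(\log N)$. We assume $m_-\ge1$. Constants may depend on $d$, and $\widetilde\Theta$ hides powers of $\log N$.

**Halfspaces.** Every set of $k$ points has halfspace discrepancy $O(k^{1/2-1/(2d)})$ [22], and cubic grids attain this order [23]. These results concern indicator functions. Passing to signs changes discrepancy by at most a constant factor, since the class contains the constant function. By (1), $\Delta_k^2=\widetilde\Theta(k^{1-1/d})$ for $k\le N$. The second constraint in (2) therefore reads $k\le u^d$, up to logarithms, and

$$
B^*=\widetilde\Theta\big(\min\{m^d,\ mn^{1-1/d}\}\big).
$$

In the plane, the cost is $\widetilde\Theta(\min\{m^2,m\sqrt n\})$, compared with about $mn^{2/3}$ for coresets.

**Boxes.** Axis-parallel boxes have discrepancy $O(\log^{d-1/2}k)$ on $k\ge2$ points [24]. Thus $B^*=\widetilde\Theta(m)$ for every $n$. Planar rectangles have larger VC dimension than halfplanes, yet they are polynomially cheaper to learn.

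**Parities.** Let $\mathcal H$ consist of all parities on $\{0,1\}^d$, where $d$ may now grow, and let $n\le2^d$. The matrix contains a Hadamard submatrix of each order $2^j\le2^d$. Hence $\Gamma(n,u)\ge n/2$ for all $u\ge1$. For $m\ge Cd\ln^2(2N)$, Theorem 2 gives

$$
B^*=\Omega\Big(\frac{N}{d\ln^2(2N)}\Big).
$$

Sending the whole sample costs $N(d+1)$ bits.

## 7 Conclusion

We characterized the communication needed to learn a finite class at the centralized rate, up to logarithms and the length of one example. Both bounds come from the minors of the class. Small minors yield common features that can be learned from a pilot and sketched cheaply. A large minor yields many orthogonal places to hide a signal. The characterization gives tight exponents for halfspaces and separates classes that VC dimension treats alike.

## A Appendix

Both bounds use *greedy Gram–Schmidt*. Given a list of vectors, it repeatedly selects the remaining vector farthest from the span of those already selected. The successive distances satisfy $\rho_1\ge\rho_2\ge\cdots$. The Gram determinant of the first $j$ selected vectors is $\rho_1^2\cdots\rho_j^2$.

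### A.1 Proof of Lemma 1

Fix a distribution $\pi$ on $\mathcal H$. Associate with each point $x$ the vector $a_x\in L_2(\pi)$ given by $a_x(h)=h(x)$.

**Lemma 2.** *For any list of $k$ points, greedy Gram–Schmidt on the vectors $a_x$ satisfies $\rho_j^2\le e\Delta_k^2/j$ for every $j\le k$.*

*Proof.* Let $x_1,\dots,x_j$ be the first selected points, and draw $h_1,\dots,h_j$ independently from $\pi$. By Cauchy–Binet,

$$
\rho_j^{2j}\le\det\big(\langle a_{x_i},a_{x_l}\rangle\big)_{i,l\le j}
=\frac1{j!}\,\mathbb E\Big[\det\big(h_i(x_l)\big)_{i,l\le j}^2\Big]\le\frac{\Delta_k^{2j}}{j!}.
$$

For the last step, each matrix either has a repeated row or column or is a permuted submatrix of $\mathcal H$. Now use $j!\ge(j/e)^j$. ∎

**Lemma 3.** *From $\pi$ and $k-1$ independent points of $\mu$, one can construct maps $c:\operatorname{supp}\pi\to\mathbb R^k$ and $\phi:\mathcal X\to\mathbb R^k$ such that $\|\phi(x)\|^2\le V$ for all $x$, $\mathbb E_\pi\|c(h)\|^2\le S$, and*

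$$
\mathbb E_{\rm sample}\,\mathbb E_{h\sim\pi}\,\mathbb E_{x\sim\mu}\big(h(x)-\langle c(h),\phi(x)\rangle\big)^2\le V/k.
$$

*Proof.* Run greedy Gram–Schmidt on the sample. Break ties by a fixed order on $\mathcal X$, and uniformly at random between copies of the same point. Let $e_1,e_2,\dots$ be the resulting orthonormal vectors, padded with zero vectors to a list of length $k$. Define the ellipsoid

$$
\mathcal E=\Big\{\sum_iz_ie_i:\ \sum_ii\,z_i^2\le V\Big\},
$$

where $z_i=0$ whenever $e_i=0$. Let $z(x)$ be the coordinates of the point of $\mathcal E$ nearest to $a_x$, and set

$$
\phi_i(x)=\sqrt i\,z_i(x),\qquad c_i(h)=e_i(h)/\sqrt i.
$$

The two norm bounds follow directly. The squared error at $x$, averaged over $\pi$, equals $\operatorname{dist}(a_x,\mathcal E)^2$.

Now draw a fresh $x\sim\mu$ and consider the greedy run on all $k$ points, with distances $\rho_1,\dots,\rho_k$. By exchangeability, the position $j$ of the fresh point is uniform on $\{1,\dots,k\}$. The first $j-1$ selections agree, as points of $\mathcal X$, with those of the run without it.

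For $l<j$, the fresh point was available at step $l$. Its distance from the span of $e_1,\dots,e_{l-1}$ is therefore at most $\rho_l$. By Lemma 2,

$$
\sum_{i<j}i\,\langle a_x,e_i\rangle^2=\sum_{l<j}\ \sum_{l\le i<j}\langle a_x,e_i\rangle^2\le\sum_{l<j}\rho_l^2\le V.
$$

So the projection of $a_x$ onto the span of $e_1,\dots,e_{j-1}$ lies in $\mathcal E$. This gives $\operatorname{dist}(a_x,\mathcal E)^2\le\rho_j^2\le e\Delta_k^2/j$. Averaging over $j$ yields $V/k$. ∎

*Proof of Lemma 1.* We pass from an average over $\pi$ to all hypotheses in $T$ rounds. Start with $\mathcal H_1=\mathcal H$. In round $t$, apply Lemma 3 to fresh points, with $\pi$ uniform on $\mathcal H_t$, obtaining $c^t$ and $\phi^t$. If $\mathcal H_t$ is empty, take $\phi^t=0$. Then draw

$$
n_{\rm val}=\lceil8kS\ln(200KT)\rceil
$$

fresh validation points. Accept $h\in\mathcal H_t$ if $\|c^t(h)\|^2\le8S$ and its mean squared residual on the validation points is at most $8V/k$. Let $\mathcal H_{t+1}$ consist of the hypotheses not accepted. The procedure reads $q=T(k-1+n_{\rm val})=O(k\Lambda^3)$ points.

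By Lemma 3 and Markov's inequality, each of the two tests rejects an expected fraction of at most $1/8$ of $\mathcal H_t$. Thus $\mathbb E|\mathcal H_{T+1}|\le K4^{-T}\le1/200$.

If $\|c^t(h)\|^2\le8S$, the residual of $h$ is bounded by $1+\sqrt{8SV}\le4\sqrt{SV}$. Suppose its true mean square exceeds $16V/k$. The multiplicative Chernoff bound for variables in $[0,16SV]$ shows that $h$ is accepted with probability at most

$$
\exp\Big(-\frac{n_{\rm val}\cdot16V/k}{8\cdot16SV}\Big)\le\frac1{200KT}.
$$

By a union bound, with probability at least $0.99$ every hypothesis is accepted in some round and has true mean squared residual at most $16V/k$ in that round.

Finally, concatenate $\phi=(\phi^1,\dots,\phi^T)$. If $h$ is accepted in round $t$, let $c(h)$ equal $c^t(h)$ in block $t$ and zero elsewhere. If it is never accepted, let $c(h)=0$. All the stated bounds follow. ∎

### A.2 Proof of Theorem 1

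**Communication.** If Step 1 applies, it posts $N-n<q+(s-n)_+$ examples, and machine 1 knows $\widehat R$ exactly. Otherwise the protocol posts $q+(s-n)_+$ examples. By (3), this number is $O(u\Gamma\Lambda^3)=O(m\Gamma\Lambda^7)$.

Each machine posts at most $b=O(\Lambda STV)=O(\Gamma\Lambda^4)$ quantized numbers. Since

$$
|\langle g_{ia},v_i\rangle|\le\sqrt{Tk}\cdot n\sqrt{TV}=\eta\sqrt{nTk},
$$

each number takes $O(\Lambda)$ bits. The output takes another $O(\Lambda)$ bits. The total is $O(\ell\Lambda^7m\Gamma)$.

**Error Decomposition.** Assume that Step 1 does not apply. Then $n_1=n$ and $s\le N'$. Condition on a pilot for which Lemma 1 succeeds. The other examples remain i.i.d.

Put $\delta_i=v_i-(n_i/n)v_1$, so that $\sum_iv_i=(N'/n)v_1+\sum_{i\ge2}\delta_i$. Compare (7) with the identity $N(1-2\widehat R(h))=\sum_jy_jh(x_j)$. This gives

$$
2N|\widetilde R(h)-\widehat R(h)|\le\Big|Z(h)-\sum_{i\ge2}\langle c(h),\delta_i\rangle\Big|+N|A_s(h)-A_{N'}(h)|,\tag{8}
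$$

where $A_t(h)=t^{-1}\sum_{j\le t}y_jr_h(x_j)$.

**The Sketch Term.** Each $\delta_i$ has mean zero and satisfies $\mathbb E\|\delta_i\|^2\le2nTV$. Hence $\sum_i\|\delta_i\|^2\le200NTV$ with probability at least $0.99$. Condition on such data.

The variables $Z_a(h)$ are then independent across $a$, with mean $\sum_{i\ge2}\langle c(h),\delta_i\rangle$. A uniform sign vector $g$ satisfies $\mathbb E\langle g,z\rangle^4\le3\|z\|^4$. By Cauchy–Schwarz and the variance bound for (4),

$$
\operatorname{Var}Z_a(h)\le\|c(h)\|^2\sum_{i\ge2}\big(3\|\delta_i\|^2+\eta^2/4\big)=O(NSTV).
$$

For a large enough constant in the group size, each group average has variance at most $N/32$. It is therefore within $\sqrt N/2$ of its mean with probability at least $7/8$. By Hoeffding's inequality, the median of $\lceil C\Lambda\rceil$ groups fails to be this close with probability at most $1/(100K)$. So, with probability at least $0.99$, the first term of (8) is at most $\sqrt N/2$ for all $h$.

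**The Residual Term.** The variables $yr_h(x)$ have variance at most $16V/k=O(\Delta_k^2\Lambda/k)$ and magnitude $O(\Delta_k\Lambda)$. Apply Bernstein's inequality and a union bound. With probability at least $0.99$, for every $h$ and both $t\in\{s,N'\}$,

$$
|A_t(h)-\mathbb E\,yr_h(x)|\le C\Big(\frac{\Delta_k\Lambda}{\sqrt{ks}}+\frac{\Delta_k\Lambda^2}s\Big).\tag{9}
$$

By definition, $s\ge C_0\Lambda^4N\Delta_k^2/k$. Also, (3) and $k\le n$ give

$$
k^2\le2nu\Delta_k^2=2C_0\Lambda^4N\Delta_k^2.
$$

Both terms of (9) are thus $O(1/\sqrt{C_0N})$. For large $C_0$, the right side of (9) is at most $1/(4\sqrt N)$, and the second term of (8) is at most $\sqrt N/2$.

**Excess Risk.** The four failure probabilities sum to at most $0.04$, which proves the uniform estimate. On that event,

$$
R(\widehat h)-\min_hR(h)\le N^{-1/2}+2\max_h|\widehat R(h)-R(h)|.
$$

The standard VC bound is $\mathbb E\max_h|\widehat R(h)-R(h)|\le C\sqrt{\mathrm{vc}/N}$. Markov's inequality now gives excess risk at most $C_*\sqrt{\mathrm{vc}/N}$ with probability at least $2/3$. ∎

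### A.3 Proof of Theorem 2

We begin with a Gaussian hide-and-seek bound. Results of this kind are known [3, 4], and we prove the version that we need. Set $\theta=1+\sqrt{2\ln(400m)}$. Transcripts include the public coins.

**Lemma 4.** *Suppose the machines hold independent vectors $G_1,\dots,G_m\in\mathbb R^r$ and run a protocol of at most $B$ bits. Let $\Pi_0$ be the law of the transcript when each $G_j\sim\mathcal N(0,I)$. Let $\Pi_{i,\pm}$ be its law when the mean of coordinate $i$ is changed to $\pm\lambda$ on every machine. If $\lambda\theta\le1/12$, then at most $2500\lambda^2\theta^2B$ indices $i$ satisfy*

$$
\max_\pm\mathrm{TV}(\Pi_{i,\pm},\Pi_0)\ge1/8.
$$

*Proof.* For standard normal $z$, put

$$
\psi_0(z)=\big(e^{\lambda z-\lambda^2/2}-1\big)\mathbf 1\{|z|\le\theta\},\qquad\psi=\psi_0-\mathbb E\psi_0.
$$

Then $|\psi_0|\le3\lambda\theta$, so $|\psi|\le\alpha:=6\lambda\theta\le1/2$. Consider the law with density $1+\psi(\pm z)$ relative to $\mathcal N(0,1)$. Its total variation distance from $\mathcal N(\pm\lambda,1)$ is at most

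$$
\mathbb E\Big[\big|e^{\lambda z-\lambda^2/2}-1\big|\,\mathbf 1\{|z|>\theta\}\Big]\le4e^{-(\theta-1)^2/2}=\frac1{100m}.
$$

Use this law for coordinate $i$ on every machine. The resulting transcript law $\Pi'_{i,\pm}$ is within $1/100$ of $\Pi_{i,\pm}$.

Given the public coins, the probability of a transcript $\tau$ factors into one function of each machine's input. Under the null, the inputs are therefore independent given $\tau$. It follows that

$$
\frac{d\Pi'_{i,\pm}}{d\Pi_0}(\tau)=\prod_{j=1}^m(1+\beta_{ji}),\qquad\beta_{ji}=\mathbb E_0[\psi(\pm G_{ji})\mid\tau].
$$

We have $\mathbb E_0\beta_{ji}=0$. Pinsker's inequality gives $\mathbb E_0\beta_{ji}^2\le2\alpha^2I_0(G_{ji};\tau)$, where $I_0$ is mutual information under the null. Since $-\ln(1+\beta)\le-\beta+\beta^2$ for $|\beta|\le1/2$,

$$
\mathrm{KL}(\Pi_0\,\|\,\Pi'_{i,\pm})\le2\alpha^2\sum_jI_0(G_{ji};\tau).
$$

All coordinates are independent under the null, so $\sum_{i,j}I_0(G_{ji};\tau)\le I_0(G;\tau)\le B\ln2$.

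Each index counted in the lemma has a sign for which $\mathrm{TV}(\Pi_0,\Pi'_{i,\pm})\ge1/10$. The corresponding divergence is at least $1/50$. The number of such indices is thus at most $100\alpha^2B\ln2\le2500\lambda^2\theta^2B$. ∎

The next lemma extracts orthogonal directions from a minor.

**Lemma 5.** *Let $u\ge1$ and $\Gamma=\Gamma(n,u)$. There are a set $A$ of $k\le n$ points, orthonormal vectors $w_1,\dots,w_r\in\mathbb R^A$, and a number $\sigma\ge1$ such that*

$$
\max_{h,h'\in\mathcal H}\langle h-h',w_i\rangle\ge\sigma\ \text{ for all }i,\qquad\frac{r\sigma^2}k\ge\frac\Gamma{2e},\qquad\frac k{\sigma^2}\le eu.
$$

*Proof.* If $\Gamma\le e$, take one point on which two hypotheses differ, with $k=r=1$ and $\sigma=2$.

Otherwise, (2) supplies a $k\times k$ submatrix $M$ with $k\le\min\{n,u\Gamma\}$ and $|\det M|^{2/k}=\Gamma$. Let $A$ be its set of columns. Run greedy Gram–Schmidt on its rows, obtaining the order $h_1,\dots,h_k$, the distances $\rho_j$, and orthonormal vectors $e_j$. Then

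$$
\prod_{j=1}^k\frac{j\rho_j^2}k=\frac{k!}{k^k}\,\Gamma^k\ge(\Gamma/e)^k.
$$

Some $j$ therefore satisfies $j\rho_j^2/k\ge\Gamma/e>1$. Since $\rho_1^2=k$, we have $j\ge2$.

Take the $r=j-1\ge j/2$ vectors $e_2,\dots,e_j$, and set $\sigma=\rho_j$. For $2\le i\le j$, we have $\langle h_i-h_1,e_i\rangle=\rho_i\ge\sigma$. Moreover, $r\sigma^2/k\ge\Gamma/(2e)$. Finally, $\sigma^2\ge\Gamma/e$, which gives both $\sigma\ge1$ and $k/\sigma^2\le eu$. ∎

*Proof of Theorem 2.* Write $L=\ln(2N)$, so that $\theta^2=O(L)$. Let $F(z)=\mathbb E\,\mathrm{sign}(z+\xi)$ for standard normal $\xi$. This function is odd and satisfies

$$
\big|F(z)-\sqrt{2/\pi}\,z\big|\le\sqrt{2/\pi}\,|z|^3/6.\tag{10}
$$

Fix a protocol that uses at most $B$ bits and achieves excess risk $\varepsilon$ with probability at least $2/3$.

**Hard Distributions.** Take $A,k,r,\sigma$ and $w_1,\dots,w_r$ from Lemma 5. Set

$$
t=\frac{9\varepsilon k}\sigma,\qquad J=\Big\lceil\frac{2en}k+\log_2(100N)\Big\rceil,\qquad\lambda=t\sqrt J.
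$$

Since $k\le n$, we have $J=O(Ln/k)$. Consequently,

$$
\lambda^2\theta^2\le C\,\frac{n\varepsilon^2L^2k}{\sigma^2}=\frac{Cc_1k}{u\sigma^2}\le Ce\,c_1.\tag{11}
$$

Choose $c_1$ small enough that $\lambda\theta\le1/12$. In particular, $t\le1$.

Let $P_{i,\pm}$ draw $x$ uniformly from $A$ and set $y=\mathrm{sign}(\pm tw_i(x)+\xi)$. For any classifier $f$, its risks under $P_{i,+}$ and $P_{i,-}$ sum to one. Its two excess risks therefore sum to

$$
\frac1{2k}\max_{h,h'}\sum_{x\in A}(h-h')(x)\,F(tw_i(x))\ \ge\ \frac{\sqrt{2/\pi}}{2k}\Big(t\sigma-\frac{t^3}3\Big)\ \ge\ \frac{t\sigma}{4k}\ >\ 2\varepsilon.
$$

Here we used (10), the bound $\sum_x|w_i(x)|^3\le1$, and $t\le1\le\sigma$. No output succeeds under both distributions. Their transcript laws are thus at total variation distance at least $1/3$, for every $i$.

**Simulation.** We run the learner on the inputs of Lemma 4. Each machine performs the following steps privately.

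1. From its input $G\in\mathbb R^r$, it forms $\sum_{l=1}^rG_lw_l$ and adds standard Gaussian noise in the orthogonal complement of $w_1,\dots,w_r$. Under alternative $(i,\pm)$, the result is $\zeta\sim\mathcal N(\pm\lambda w_i,I_k)$.
2. For each $x\in A$, it appends $J-1$ fresh standard normals to $\zeta(x)$ and applies an orthogonal matrix whose first column is $J^{-1/2}\mathbf 1$. This yields $J$ independent $\mathcal N(\pm tw_i(x),1)$ variables, independently across $x$.
3. It draws $n$ uniform points of $A$ and labels each by the sign of an unused variable for that point. If the variables run out, it uses arbitrary labels.

These steps do not depend on $i$ or on the sign. A given machine runs out at a given point with probability at most $(en/(kJ))^J\le2^{-J}$. There are $mk\le N$ such pairs. The simulated data are therefore within total variation distance $1/100$ of an i.i.d. sample from $P_{i,\pm}$.

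It follows that $\mathrm{TV}(\Pi_{i,+},\Pi_{i,-})\ge1/3-2/100>1/4$ for every $i$. By the triangle inequality, all $r$ indices are counted in Lemma 4. Using (11) and Lemma 5,

$$
B\ge\frac r{2500\lambda^2\theta^2}=\Omega\Big(u\,\frac{r\sigma^2}k\Big)=\Omega\big(u\,\Gamma(n,u)\big).
$$

**The Dual VC Bound.** This part embeds the usual hide-and-seek instance, as in [1, 3]. Let $D=\mathrm{vc}^*$. Since $\Gamma\ge1$, we may assume $D\ge2$. Choose hypotheses $h_1,\dots,h_D$ and points $x_z$, for $z\in\{\pm1\}^D$, with $h_i(x_z)=z_i$.

Now set $t=16\varepsilon$ and $\lambda=t\sqrt n$. Then $\lambda^2\theta^2\le Cc_1/u$, so for small $c_1$ Lemma 4 applies with $r=D$, and $t\le1$. As in step 2 above, each machine converts its input into $n$ independent Gaussian vectors in $\mathbb R^D$ with identity covariance. Under alternative $(i,+)$, their mean is $t$ in coordinate $i$ and zero elsewhere. For each such vector $\zeta$, the machine draws a uniform label $y$ and forms the example $(x_z,y)$ with $z=y\,\mathrm{sign}(\zeta)$.

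The pair $(z,y)$ has probability $2^{-D-1}(1+F(t)yz_i)$, and $F(t)\ge8\varepsilon$ by (10). Put $\widehat f(i)=\mathbb E[f(x_z)z_i]$ for uniform $z$. Comparison with $h_i$ shows that $f$ has excess risk at least $F(t)(1-\widehat f(i))/2$. Success therefore requires $\widehat f(i)\ge3/4$.

These $D$ events are disjoint, since $\sum_i\widehat f(i)^2\le1$. At least $D-1$ of them have probability at most $1/2$ under $\Pi_0$. Each has probability at least $2/3$ under its own alternative. Hence at least $D-1$ indices are counted in Lemma 4, and

$$
B\ge\frac{D-1}{2500\lambda^2\theta^2}=\Omega(uD).\qquad∎
$$
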